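# Dynamic Geometric Streaming on the Real RAM Might as Well Keep Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andoni and Nguyễn approximated the width of a point set under insertions and deletions by storing its low-degree moments. We show that this sketch is universal for the algebraic real RAM. In this model an algorithm has $R$ real registers and an arbitrarily large finite memory, performs semi-algebraic updates, and must be correct on multisets with arbitrary real coordinates.

Suppose a randomized algorithm decides a property of $n\ge R$ points at every location and scale, on streams of length $\mathrm{poly}(n,R)$. Then the moments of degree at most $R$ decide that property deterministically on almost every input. Updates may also carry identifiers, which permit hashing and sampling. In that case, any two input densities that the algorithm separates are separated by $R$ weighted moments together with $(R+1)^{d+2}$ of the points, where $d$ is the dimension.

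Two bounds follow in this model, for streams of length $N$. In fixed dimension, and for $\epsilon\ge N^{-c_d}$, a $(1+\epsilon)$-approximation of the width takes exactly $\Theta((\log N/\sqrt\epsilon)^d)$ registers. For the planar minimum spanning tree, even an $N^c$-approximation takes $N^c$ registers. Here $c,c_d>0$ are constants.

## 1. INTRODUCTION

Geometric streaming algorithms mostly come in two kinds. When points are only inserted, coresets approximate the width and other extent measures in space $(1/\epsilon)^{O(d)}$ [Agarwal et al. 2004; Chan 2006], and the coordinates may be arbitrary reals. When points are also deleted, the standard approach confines them to a grid $[\Delta]^d$ and keeps a sketch at each of the $\log\Delta$ scales [Indyk 2004; Frahling et al. 2005].

The deterministic width algorithm of [Andoni and Nguyễn 2012] is of neither kind. It stores the moments $\sum_{p\in S}p^\beta$ up to degree $O(\epsilon^{-1}\log N)$, where $N$ bounds the length of the stream. The number of counters does not depend on $\Delta$, and the same counters work for real coordinates. The method was extended to $\epsilon$-kernels in [Chan 2016].

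This raises the question of what else can be done under deletions without a bound on the aspect ratio. Can the width be maintained with a number of counters independent of $N$, as it can for insertions? Can the grid be removed from the other dynamic algorithms, such as the one for minimum spanning trees?

We answer these questions for the algebraic real RAM, defined in Section 1.2, by showing that its dynamic streaming algorithms can be replaced by moments.

- **Universality** (Corollary 2.2). Suppose a randomized algorithm with $R$ registers decides a property of $n\ge R$ points at every location and scale, and its updates are bare points. Then the moments of degree at most $R$ decide the property on almost every input. On the line there is no loss at all: $R$ registers are replaced by $R$ power sums.
- **Identifiers** (Theorem 2.1). If points arrive with identifiers, an algorithm can hash and sample them. For any given pair of input densities, it can then be replaced by $R$ weighted moments and $(R+1)^{d+2}$ of the points.
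- **Width** (Theorem 3.2). For fixed $d$ and $\epsilon\ge N^{-c_d}$, the optimal number of registers is $\Theta((\log N/\sqrt\epsilon)^d)$. The moment sketch attains this once its degree is chosen with Chebyshev polynomials. Randomness and identifiers save at most a constant factor.
- **Spanning trees** (Theorem 3.3). An $N^c$-approximation in the plane needs $N^c$ registers. On a grid, by contrast, a $(1+\epsilon)$-approximation takes polylogarithmic space [Frahling et al. 2005].

These results count real registers. The model allows any bounded number of arithmetic operations and comparisons per update, but not the floor of an unbounded number. The hard streams use repeated points and a very large aspect ratio. So the results do not imply bit lower bounds on a fixed grid. The universality statements also make no claim about decoding time.

The closest earlier work shows that turnstile algorithms with finitely many states might as well be linear sketches [Ganguly 2008; Li et al. 2014]. This was recently achieved for streams of polynomial length [Jiang et al. 2026], although restricting the streams can break the equivalence [Kallaugher and Price 2020]. Such reductions underlie the lower bounds for the diameter in [Khanna et al. 2025; Padaki et al. 2026]. They count states, so they do not apply to real registers, and the linear map they produce is unspecified. Our theorem identifies the map. A classical analogue in statistics is that sufficient statistics of bounded dimension for location-scale families are polynomial [Dynkin 1951; Ferguson 1962].

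### 1.1. Techniques

Suppose first that the algorithm stores $\sum_p\psi(p)$ for an analytic map $\psi:\mathbb R^d\to\mathbb R^R$. If the final set is a tiny cluster, only the leading Taylor terms of $\psi$ matter. At a generic location these terms span a space that is closed under differentiation, so their degrees are at most $R$. This is where the moments come from.

A general algorithm is neither analytic nor additive. It may notice that points are clustered and then recenter its computation on the cluster. To prevent this, we insert many clusters in an interleaved order and abandon a few of them after each round. The abandoned clusters make the registers algebraically independent of nearly all the others. The computation is then analytic in a neighborhood of the clustered input.

Additivity comes from the deletions. We measure what the registers know about the surviving points by the rank of a Jacobian, in the spirit of [Abelson 1980]. This rank can drop only $R$ times, so a typical short run of deletions preserves it. During such a run the algorithm cancels a point without seeing the other survivors. Hence its sensitivity to each point of the final cluster is expressed by a function of that point alone. Integrating these sensitivities gives the map $\psi$.

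For the applications, we show that weighted moments of low degree barely notice when one random point is moved.

### 1.2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $p^\beta=\prod_a p_a^{\beta_a}$, and $\mathrm{TV}$ for total variation distance. The directional width of $S$ is $W_u(S)=\max_{p\in S}u\cdot p-\min_{p\in S}u\cdot p$, and its width is $W(S)=\min_{\|u\|=1}W_u(S)$.

A stream of length at most $N$ inserts and deletes *items*. An item consists of an identifier in $[N]$ and a point of $\mathbb R^d$. Only items that are present can be deleted. Several items may have the same point.

*Definition 1.1.* A deterministic algorithm with $R$ registers has a *control state* from a finite set and a vector $s\in\mathbb R^R$. For each control state, operation and identifier, the next control state and vector are semi-algebraic functions of $s$ and the updated point. The output is any Borel function of the final state and the query, if there is one.

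A randomized algorithm is a distribution on finitely many deterministic ones, called its *seeds*. An algorithm is *anonymous* if it ignores the identifiers.

This includes every program that uses $+,-,\times,\div$, roots, comparisons, real constants and random bits, provided its time per update is bounded independently of the coordinates. Discrete memory, time and temporary storage are not charged.

*Definition 1.2.* A *problem* is a pair $(Y_0,Y_1)$ of disjoint Borel sets of $n$-point multisets, which we also regard as subsets of $(\mathbb R^d)^n$. After the stream the algorithm receives a query $g$. It is promised that the final multiset is $g(A)$ with $A\in Y_0\cup Y_1$, and it must say which set contains $A$.

A *homothety query* is a map $p\mapsto c+\eta p$ with $\eta>0$. An *affine query* is any invertible affine map.

For example, an algorithm that approximates the diameter answers homothety queries for the corresponding gap problem. If $Y_0$ and $Y_1$ are invariant under the queries, the query carries no information.

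An analytic matrix function on a connected open set attains its maximum rank, the *generic rank*, on a dense open set of full measure. A statement holds at *generic* points if it holds on a dense open set. We often use the following fact, over the reals or over a field of meromorphic functions.

> $(*)$ In any family of subspaces of an $R$-dimensional space, some $R$ or fewer members span the sum of all of them. Hence at most $R$ members lie outside the sum of the others.

For a field $\mathbb K\subset\mathbb R$ and $v\in\mathbb R^a$, let $Z(v/\mathbb K)$ be the real zero set of all polynomials over $\mathbb K$ that vanish at $v$. If the coordinates of $p\in\mathbb R^{b}$ are algebraically independent over $\mathbb K(s)$, then

$$Z((s,p)/\mathbb K)=Z(s/\mathbb K)\times\mathbb R^{b}.\tag{1}$$

**LEMMA 1.3.** *Let $\varphi$ be a semi-algebraic map defined over $\mathbb K$. The coordinates of $\varphi(v)$ are algebraic over $\mathbb K(v)$. On a neighborhood of $v$ in $Z(v/\mathbb K)$, the map $\varphi$ takes values in $Z(\varphi(v)/\mathbb K)$ and agrees with a map that is analytic near $v$ in $\mathbb R^a$. A finite-valued semi-algebraic function over $\mathbb K$ is constant on such a neighborhood.*

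PROOF. By quantifier elimination, a set definable over $\mathbb K$ is described by the signs of finitely many polynomials over $\mathbb K$. Those that vanish at $v$ vanish on $Z(v/\mathbb K)$, and the others keep their signs near $v$. So a definable set that contains $v$ contains a neighborhood of $v$ in $Z(v/\mathbb K)$. This proves the last claim. Applied to generators of the ideal of $\varphi(v)$, it also proves the claim about the values.

A coordinate $z$ of $\varphi(v)$ is the only point of a set definable over $\mathbb K(v)$, so it is algebraic. Its minimal polynomial gives a polynomial $P$ over $\mathbb K$ with $P(v,z)=0$ and $\partial_zP(v,z)\ne0$. Take a small rational interval around $z$. The condition that this coordinate of $\varphi(v')$ is a root of $P(v',\cdot)$ in the interval is definable, and it holds at $v$. Where it holds near $v$, the coordinate equals the analytic root given by the implicit function theorem. □

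**LEMMA 1.4.** *Suppose $F_\eta\to F$ in $C^1$ on compact sets, and $F$ is a submersion almost everywhere. If $X$ has a density, then $\mathrm{TV}(F_\eta(X),F(X))\to0$.*

PROOF. Approximate the density in $L^1$ by a finite sum of continuous functions. Choose each to be supported inside a ball on which $F$, supplemented by some coordinates, is a diffeomorphism. For small $\eta$ the same coordinates supplement $F_\eta$. The image densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. □

## 2. THE REDUCTION TO MOMENTS

A *moment sketch* is specified by a set $T_0\subset[n]$ and a linear space $V$ of tuples $f=(f_t)_{t\notin T_0}$ of polynomials on $\mathbb R^d$ without constant term. On input $A=(A_1,\dots,A_n)$ it records the points $A_t$ for $t\in T_0$, together with

$$M_V(A)=\Big(\sum_{t\notin T_0}f_t(A_t)\Big)_{f\text{ in a basis of }V}.$$

**THEOREM 2.1 (MAIN).** *There is an absolute constant $C_0$ for which the following holds. Let $R\ge1$ and $0<\gamma<1$. Suppose a randomized algorithm with $R$ registers solves $(Y_0,Y_1)$ for homothety queries, with error $\delta<1/2$, on streams of length at most $C_0n^5(R/\gamma)^8$. Let $\mu_0,\mu_1$ be probability densities concentrated on $Y_0,Y_1$.*

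*Then some moment sketch $(T_0,V)$ has total variation distance at least $1-2\delta-\gamma$ between its laws under $\mu_0$ and $\mu_1$, and has the following properties.*

1. *We have $\dim V\le R$ and $|T_0|\le(R+1)^{d+2}$, and all the polynomials have degree at most $R$.*
2. *If the algorithm is anonymous and $n\ge R$, then $T_0=\emptyset$ and every tuple in $V$ has equal entries.*
3. *If the algorithm answers affine queries, then $V$ is spanned by tuples $(a_tp^\beta)_t$ with real weights $a_t$. The exponents that occur, together with $0$, form a set closed under $\beta\mapsto\beta-e_a$ and $\beta\mapsto\beta-e_a+e_{a'}$, whenever $\beta_a>0$ and $a'<a$.*

For anonymous algorithms, the dependence on the distributions can be removed.

**COROLLARY 2.2.** *Let $n\ge R$. Suppose an anonymous algorithm satisfies the hypothesis of Theorem 2.1 with $\gamma=(1-2\delta)/2$. Then some Borel function of the moments $\sum_tA_t^\beta$, $1\le|\beta|\le R$, gives the right answer for almost every $A\in Y_0\cup Y_1$.*

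*If the algorithm answers affine queries, the $O_d(R\log^{d-1}(2R))$ moments with $\prod_a(\beta_a+1)\le R+1$ suffice.*

PROOF. Let $M(A)$ be the vector of the listed moments. We may assume that $Y_0$ and $Y_1$ both have positive measure. Let $\nu_i$ be the law of $M$ under a density that is positive exactly on $Y_i$. If $\nu_0$ and $\nu_1$ are mutually singular, a set that separates them gives the required function.

Otherwise, some probability measure $\nu$ is absolutely continuous with respect to both. Reweight the density on $Y_i$ by $(d\nu/d\nu_i)(M(A))$. This gives densities $\mu_0,\mu_1$ under which $M$ has the same law.

The sketch that Theorem 2.1 provides for these densities is a function of $M$. In the affine case, this is because its exponents and $0$ form a downward closed set of size at most $R+1$. So the sketch has the same law under $\mu_0$ and $\mu_1$, a contradiction. □

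The moments of $S$ up to degree $R$ determine those of $g^{-1}(S)$. Thus the corollary yields a deterministic algorithm with $\binom{R+d}{d}-1$ registers, correct for each query on almost every final multiset.

The rest of this section proves Theorem 2.1. We use the parameters

$$Q=\lceil8R/\gamma\rceil,\quad m=4nQ,\quad b=mQ,\quad P=(m+3)(b+1)Q,\quad L=2P+b,\quad h=LmQ.$$

The random choices that define the hard stream will be independent of the seed.

### 2.1. Making the algorithm analytic

Let $\mathbb K$ be a countable field that contains the constants in the updates and initial states of all seeds. Fix points $c_1,\dots,c_{mh+L}$ whose coordinates are algebraically independent over $\mathbb K$. We call their indices *columns*. Choose a random chain

$$[mh+L]=J_1\supset J_2\supset\dots\supset J_{m+1}=J,$$

where each step removes $h$ uniformly random columns. Thus $|J|=L$.

The stream begins with $m$ rounds. Round $t$ inserts an item with identifier $(t,j)$ for each $j\in J_t$, in increasing order of $j$. If $j\notin J$, its point is $c_j$. If $j\in J$, we call $i=(t,j)$ a *cell* in row $t$, and its point is a variable $x_i$.

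A *word* is a sequence of cells from distinct columns. Let $u_\sigma(x)$ be the register vector after the $m$ rounds and the deletion of the word $\sigma$.

Call a seed *smooth* if the following holds on a product $\Omega$ of small open balls, one around $c_j$ for each cell of column $j$. For every word $\sigma$, the control state after $\sigma$ is constant and $u_\sigma$ is analytic. Moreover, for every word $\sigma D$,

$$u_{\sigma D}(x)=\Phi_{\sigma,D}(u_\sigma(x),x_D)\tag{2}$$

with $\Phi_{\sigma,D}$ analytic. For an anonymous algorithm, we also require that $\Phi_{\sigma,D}$ depend only on the sequences of columns in $\sigma$ and $D$.

**LEMMA 2.3.** *Each seed is smooth with probability at least $1-LmR/h$.*

PROOF. Consider the run in which $x_{(t,j)}=c_j$ for all cells. Let $s_t$ be the register vector after round $t$. Its coordinates are algebraic over $\mathbb K(c)$, so they have partial derivatives with respect to the coordinates of $c$. Let $E_{t,j}\subset\mathbb R^R$ be the span of the $d$ derivatives of $s_t$ with respect to $c_j$. By the Jacobian criterion, for any set $I$ of columns,

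$$\operatorname{trdeg}\big(s_t\,/\,\mathbb K(c_j:j\notin I)\big)=\dim\sum_{j\in I}E_{t,j}.\tag{3}$$

We define sets $\emptyset=X_0\subset X_1\subset\dots\subset X_m$ of *exposed* columns. To obtain $X_t$, add to $X_{t-1}$ each $j\in J_{t+1}$ with

$$E_{t,j}\not\subset\sum_{j'\notin J_{t+1}\cup X_{t-1}}E_{t,j'}.$$

Condition on $J_1,\dots,J_t$, which determine $s_t$ and $X_{t-1}$. The $h$ columns removed next, together with a random element of $J$, are exchangeable. Apply $(*)$ to them, assigning the zero space to the columns of $X_{t-1}$. It shows that the element of $J$ is newly exposed with probability at most $R/(h+1)$. Hence $J\cap X_m=\emptyset$ with probability at least $1-LmR/h$. Assume this event.

By construction, (3) has the same value for the complement of $X_t$ and for the complement of $X_t\cup J_{t+1}$. So $c_{J_{t+1}\setminus X_t}$ is algebraically independent over $\mathbb K(c_{X_t},s_t)$. Put $\mathbb K'=\mathbb K(c_{X_m})$. Since $X_m\setminus X_t\subset J_{t+1}$, we conclude that

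$$c_{J_{t+1}\setminus X_m}\text{ is algebraically independent over }\mathbb K'(s_t),\qquad 0\le t\le m.$$

Each round is a semi-algebraic map over $\mathbb K'$ of the previous registers and the points in its unexposed columns. Apply Lemma 1.3 and (1) one round at a time. For $x$ near the clustered input, we find that the control state after round $t$ is constant, and that the registers are analytic in $x$ and lie in $Z(s_t/\mathbb K')$.

The same argument continues through the deletions. In the clustered run, the registers after $\sigma$ are algebraic over $\mathbb K'$, $s_m$ and the points $c_j$ in the columns of $\sigma$. So the points in the columns of $D$ are independent of them, and Lemma 1.3 gives (2). For an anonymous algorithm, the clustered run depends only on the columns deleted. Finally, there are only finitely many words, so one product of balls works for all of them. □

### 2.2. Deletions that lose no information

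Fix a smooth seed. For a set $F\subset J$, let $\Omega_F$ be the part of $\Omega$ in which every cell of each column $j\in F$ is frozen at $c_j$. The other cells are *free*, and differentials on $\Omega_F$ are taken with respect to them.

For a word $\sigma$ avoiding $F$, let $q(\sigma,F)$ be the generic rank of $du_\sigma$ on $\Omega_F$. Let $q_0(\sigma,F)$ be the generic rank of $\partial u_\sigma/\partial x_\sigma$ there. Define

$$I_\sigma(x)=\{\omega\in\operatorname{rowspace}du_\sigma(x):\ \omega\text{ vanishes on the cells of }\sigma\}.$$

This is the first-order information in the registers that is not masked by the deleted points. Its generic dimension is $r(\sigma,F)=q(\sigma,F)-q_0(\sigma,F)$. We write $\omega_D$ for the part of $\omega$ on a set $D$ of cells.

**LEMMA 2.4.** *We have $r(\sigma D,F)\le r(\sigma,F)$. If equality holds, then at generic $x\in\Omega_F$, every $\omega\in I_\sigma(x)$ has $\omega_D$ in the row space of $\partial_D\Phi_{\sigma,D}(u_\sigma(x),x_D)$.*

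PROOF. Let $I'$ be the subspace of those $\omega\in I_\sigma(x)$ that have the stated property. By (2), any $\omega'\in I_{\sigma D}(x)$ can be written as

$$\omega'=\omega+\lambda\,\partial_D\Phi\,dx_D,\qquad \omega=\lambda\,\partial_u\Phi\,du_\sigma,$$

for some row vector $\lambda$. Since $\omega'$ vanishes on $\sigma$ and on $D$, the covector $\omega$ vanishes on $\sigma$ and satisfies $\omega_D=-\lambda\,\partial_D\Phi$. So $\omega\in I'$, and $\omega'$ arises from $\omega$ by erasing $\omega_D$. Hence $\dim I_{\sigma D}\le\dim I'\le\dim I_\sigma$, which gives both claims. □

We now choose the rest of the stream. Order $J$ at random, and take independent uniform $\ell,\ell'\in\{0,\dots,P-1\}$.

- The first $\ell$ columns, each with a random row, form the word $\sigma$.
- The next $\ell'$ columns form the frozen set $F$.
- The next column is the *special column* $j^*$. Its $m$ cells form the set $C$.
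- The next $b$ columns, each with a random row, form a word $B$.

Also choose one of the $b+1$ gaps of $B$ at random. For $i\in C$, let $D_i$ be $B$ with $i$ inserted in that gap. The words $B$ and $D_i$ describe deletions that could have followed $\sigma$, and they are used only in the analysis. Let $F^+$ consist of $F$, $j^*$ and the columns of $B$.

Call the seed *good* if the following hold.

(a) $q(\sigma,F^+)=q(\sigma,F)$ and $q_0(\sigma,F^+)=q_0(\sigma,F)$.

(b) $r(\sigma B,F)=r(\sigma D_i,F)=r(\sigma,F)$ for all $i\in C$.

(c) For all $i\in C$ and generic $x\in\Omega_F$, the columns of $\partial_i\Phi_{\sigma,D_i}$ lie in the column space of $\partial_B\Phi_{\sigma,D_i}$, both evaluated at $(u_\sigma(x),x_{D_i})$.

**LEMMA 2.5.** *A smooth seed fails to be good with probability at most*

$$\frac{(m+3)R(b+1)}{P}+\frac{mR}{b+1}.$$

PROOF. Given $\sigma$, the sets $F$ and $F^+$ are the prefixes of lengths $\ell'$ and $\ell'+b+1$ of a random ordering of the other columns. Along this ordering, $q$ and $q_0$ are nonincreasing integers in $[0,R]$. So (a) fails with probability at most $2R(b+1)/P$.

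Now let $i$ be a random cell of $C$. Given $F$, the words $\sigma$ and $\sigma D_i$ are distributed as the prefixes of lengths $\ell$ and $\ell+b+1$ of a random word avoiding $F$. By Lemma 2.4, $r$ drops at most $R$ times along that word. So it drops between the two prefixes with probability at most $R(b+1)/P$. The same bound holds for $\sigma B$. Summing over $B$ and the $m$ cells of $C$ shows that (b) fails with probability at most $(m+1)R(b+1)/P$.

Finally, given $\sigma$, $F$ and the word $D_i$ for a random $i\in C$, the position of $i$ in that word is uniform. By $(*)$, at most $R$ positions violate (c). Summing over $C$ gives $mR/(b+1)$. □

### 2.3. From the algorithm to a sum

Fix a smooth and good seed, and write $u=u_\sigma$. Suppose the stream goes on to delete everything outside $C$. The resulting state is determined by $u$ and the points of the free cells outside $\sigma\cup C$. We call these data the *view*.

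Let $\Omega^*\subset\Omega_F$ be the set on which all cells of $C$ have the same point.

**LEMMA 2.6.** *Around a generic point of $\Omega^*$, the set $\Omega_F$ has analytic local coordinates $(\xi,x_C)$, an analytic map $G(\xi,x_C)$, and analytic $R\times d$ matrices $\alpha_i(\xi,x_i)$ for $i\in C$, with two properties.*

1. *The view is an analytic function of $\xi$ and $G$.*
2. *At generic $(\xi,x_C)$, each row of $\partial G/\partial x_C$ lies in the row space of the block matrix $(\alpha_i)_{i\in C}$.*

*For an anonymous algorithm, all the $\alpha_i$ are the same function.*

PROOF. Write $y=x_\sigma$, and let $z$ list the free cells outside $\sigma$, $B$ and $C$. We have $\Omega_{F^+}\subset\Omega^*$. So by (a), at a generic point of $\Omega^*$, the matrix $\partial_yu$ has rank $q_0$ and $\partial_{(y,z)}u$ has rank $q$. These are the maximum ranks of $\partial_yu$ and $du$ on $\Omega_F$. Both ranks are therefore constant nearby.

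Choose $q_0$ scalar coordinates $y'$ of $y$ and $q-q_0$ scalar coordinates $z'$ of $z$ whose columns form a basis for the column space of $du$. Let $y''$ and $z''$ be the remaining coordinates. Choose $q$ components $\hat u$ of $u$ for which $\partial\hat u/\partial(y',z')$ is invertible.

Locally, $u$ is a function of $\hat u$. Moreover, $\xi=(\hat u,y'',z'',x_B)$ together with $x_C$ is a coordinate system. Let $G$ be $z'$, expressed in these coordinates. Property 1 follows.

For a component $z'_l$, choose $\lambda$ with $\lambda\,\partial_{y'}u=0$ and $\lambda\,\partial_{z'}u=e_l$. The columns of $y'$ span those of $y$, so $\omega=\lambda\,du$ lies in $I_\sigma(x)$. Since $u$ is constant when $\xi$ is fixed, the chain rule gives

$$\partial G_l/\partial x_C=-\omega_C.$$

By (b) and Lemma 2.4, at generic points there are row vectors $\lambda'$ and $\lambda_i$ with

$$\omega_B=\lambda'\,\partial_B\Phi_{\sigma,B},\qquad(\omega_B,\omega_i)=\lambda_i\,(\partial_B\Phi_{\sigma,D_i},\ \partial_i\Phi_{\sigma,D_i}).$$

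Put $M_i=(\partial_B\Phi_{\sigma,D_i})^{+}\,\partial_i\Phi_{\sigma,D_i}$, where $+$ denotes the pseudoinverse. By (c) we have $\omega_i=\omega_BM_i$. Hence $\omega_i=\lambda'\alpha_i$ for every $i\in C$, where

$$\alpha_i=\partial_B\Phi_{\sigma,B}\cdot M_i.$$

This matrix depends only on $(\hat u,x_B,x_i)$. It is analytic on the dense open set of such triples where $\partial_B\Phi_{\sigma,D_i}$ has locally constant rank. The set $\Omega^*$ is locally parametrized by $\xi$ and the common value of the $x_i$. So after a small move within $\Omega^*$, all the $\alpha_i$ are analytic near the chosen point.

For an anonymous algorithm, $\Phi_{\sigma,D_i}$ does not depend on $i\in C$, so neither does $\alpha_i$. □

Shrink the chart to the form $\Xi\times U^m$, where $\Xi$ and $U$ are open balls. We next integrate the $\alpha_i$, at the cost of discarding a few cells.

**LEMMA 2.7.** *There is a set $E\subset C$ with $|E|\le4R$ that has the following property. Let $T\subset C\setminus E$ and write $\zeta=(\xi,x_{C\setminus T})$. Near any point $(\zeta,x_T)$ at which $\zeta$ is generic, $G$ is an analytic function of $\zeta$ and*

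$$\sum_{i\in T}\psi_i(\zeta,x_i),$$

*where the maps $\psi_i$ are analytic with values in $\mathbb R^R$. If the $\alpha_i$ are equal, so are the $\psi_i$.*

PROOF. Take spans over the field of meromorphic functions on $\Xi\times U^m$, and exterior derivatives in $x_C$ only. Let $\alpha=\sum_i\alpha_i\,dx_i$. Each component of $G$ satisfies $dG_l=\lambda\alpha$ for a meromorphic row vector $\lambda$.

We select four disjoint sets $E_1,\dots,E_4$, each of at most $R$ cells, using $(*)$. The columns of the $\alpha_i$ with $i\in E_1$ span those of all cells. The columns for $E_2$ span those of all cells outside $E_1$.

Take $i\notin E_1\cup E_2$ and $a,a'\in[d]$. There are vector fields

$$v=\partial_{i,a}+(\text{terms in }E_1),\qquad v'=\partial_{i,a'}+(\text{terms in }E_2)$$

with $\alpha(v)=\alpha(v')=0$. The form $d\alpha$ only pairs coordinates of the same cell, and $i$ is the only cell shared by $v$ and $v'$. Therefore

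$$0=d(\lambda\alpha)(v,v')=\lambda\,d\alpha(v,v')=\lambda\,\kappa_{i,a,a'},\qquad \kappa_{i,a,a'}=\partial_a\alpha_{i,a'}-\partial_{a'}\alpha_{i,a}.$$

Choose $E_3$ so that its vectors $\kappa$ span those of all cells outside $E_1\cup E_2$. Let $\Pi$ be the orthogonal projection onto the complement of this span. It is a meromorphic function of $(\xi,x_{E_3})$, and $\lambda=\lambda\Pi$.

For each remaining cell $i$, the form $\Pi\alpha_i\,dx_i$ is closed in $x_i$. Wherever $\Pi$ is analytic, let $\psi_i$ be the primitive of this form that vanishes at the center of $U$. Finally, choose $E_4$ so that its columns $\Pi\alpha_i$ span those of all remaining cells. Let $E=E_1\cup\dots\cup E_4$.

For generic $\zeta$, the projection $\Pi$ is analytic and the columns for $E_4$ have their generic rank. Then $\Psi=\sum_{i\in E_4\cup T}\psi_i$ has locally constant rank as a function of $x_{E_4\cup T}$, whatever the value of $x_T$.

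In these variables $dG_l=\lambda\,d\Psi$ on a dense set. By continuity, $dG$ vanishes on $\ker d\Psi$ throughout a neighborhood. By the constant rank theorem, $G$ is locally a function of $\Psi$ and the other variables. Since $x_{E_4}$ is part of $\zeta$, the lemma follows. □

### 2.4. From a sum to moments

For homothety queries, set $w_1=\dots=w_d=1$ and let $H$ be the identity matrix. For affine queries, fix rationally independent numbers $0<w_1<\dots<w_d$ and let $H$ range over invertible matrices. The *weight* of the monomial $p^\beta$ is $w\cdot\beta$.

The *lowering operators* are the derivatives $\partial_a$ and, in the affine case, the operators $p_{a'}\partial_a$ with $a'<a$. Each of them decreases weights by a fixed positive amount.

For $\theta=(\zeta,c,H)$, a set $T'\subset T$ and a row vector $\lambda\in\mathbb R^R$, consider the tuple of Taylor series

$$\lambda\psi^\theta=\big(\lambda\,[\psi_i(\zeta,c+Hp)-\psi_i(\zeta,c)]\big)_{i\in T'}.$$

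Its *order* is the least weight that appears in it. Its *leading form* is the tuple of its terms of that weight. Let $V(\theta,T')$ be the span of all leading forms. Filtering the vectors $\lambda$ by order shows that this space has dimension at most $R$.

This is a vector-valued version of the least space of [de Boor and Ron 1990]. The next lemma adapts the known invariance of such spaces at generic points [Galligo 1974; Izumi 2015].

**LEMMA 2.8.** *For generic $\theta$ and every $T'\subset T$, the space $V(\theta,T')$ is closed under the lowering operators, with constant terms discarded. Its polynomials have degree at most $R$.*

PROOF. The vectors $\lambda$ of order at least $e$ form the left kernel $\mathcal L_e(\theta)$ of a finite matrix that is analytic in $\theta$. The generic dimension of $\mathcal L_e$ is nonincreasing in $e$, so it is eventually constant. Hence there is a dense open set on which all these kernels have their generic dimensions. Take $\theta$ in this set.

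Let $f$ be the leading form of $\lambda\psi^\theta$, of weight $e$, and let $X$ be a lowering operator. The flow of $X$ consists of translations or shears. Composing $p\mapsto c+Hp$ with this flow gives a curve $\theta(\tau)$. Extend $\lambda$ to an analytic curve $\lambda(\tau)\in\mathcal L_e(\theta(\tau))$.

Differentiating at $\tau=0$ shows that, apart from constant terms,

$$\lambda'(0)\psi^\theta+X(\lambda\psi^\theta)$$

has order at least $e$. So if $Xf$ is not constant, it is the leading form of $-\lambda'(0)\psi^\theta$. This proves closure.

A tuple of degree $k$ has successive derivatives of degrees $k,k-1,\dots,1$. These are linearly independent, so $k\le R$. □

To use Lemma 1.4, we need $M_V$ to be a submersion. Otherwise higher Taylor terms could carry additional information. Revealing a few points ensures this.

**LEMMA 2.9.** *Let $|T|=n$ and let $\theta$ be as in Lemma 2.8. There is a set $T_0\subset T$ with $|T_0|\le(R+1)^{d+2}$ such that, for $V=V(\theta,T\setminus T_0)$, the map $M_V$ is a submersion almost everywhere. If the $\psi_i$ are equal and $n\ge R$, one can take $T_0=\emptyset$.*

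PROOF. Start with $T_0=\emptyset$. Suppose the Jacobian of $M_V$ has generic rank less than $\dim V$. Then the columns belonging to fewer than $R$ indices already attain that rank. Fix generic points at those indices. A nonzero $f\in V$ annihilates their columns, and it therefore annihilates the columns of every other index at every point. Thus $f_i=0$ outside the chosen indices.

If the $\psi_i$ are equal and $n\ge R$, this forces $f=0$. So in that case the rank was full from the start.

In general, pass to a nonzero homogeneous component of $f$. It is the leading form of some $\lambda\psi^\theta$, say of weight $e$. Move the chosen indices into $T_0$. This strictly enlarges the space of vectors $\lambda$ of order greater than $e$, and it does not shrink the corresponding space for any other weight.

By Lemma 2.8 there are at most $(R+1)^d$ possible values of $e$. Each of these spaces can grow at most $R$ times. So the process stops after moving at most $R^2(R+1)^d$ indices. □

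### 2.5. Proof of the main theorem

Choose a random set $T\subset C$ of $n$ cells and identify it with $[n]$. Call a seed *successful* if it is smooth and good and its set $E$ misses $T$. Here $E$ is fixed before $T$ is drawn, as explained below. By Lemmas 2.3, 2.5 and 2.7, a seed is unsuccessful with probability at most

$$\frac{LmR}{h}+\frac{(m+3)R(b+1)}{P}+\frac{mR}{b+1}+\frac{4Rn}{m}\le\frac\gamma2.$$

There are finitely many seeds, and a finite intersection of dense open sets is dense and open. So the following choices can be made for all seeds at once.

1. Given the chain, choose $\Omega$ for all smooth seeds.
2. Given the choices of Section 2.2, choose a point of $\Omega^*$ at which Lemma 2.6 holds for all good seeds. This fixes their charts and their sets $E$.
3. Given $T$, choose a point $x^\circ$ in all these charts, whose cells in $T$ share a point $c$, and choose a matrix $H$. Make these choices so that Lemmas 2.7 and 2.8 apply to every successful seed.

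For $\eta>0$, let

$$g_\eta(p)=c+H\operatorname{diag}(\eta^{w_1},\dots,\eta^{w_d})\,p.$$

Draw $A$ from $\mu_0$ or $\mu_1$, and put $x_t=g_\eta(A_t)$ for $t\in T$. Draw the other free cells uniformly from a sufficiently small cube around their values in $x^\circ$. The cube does not depend on $\eta$.

The stream performs the $m$ rounds, deletes $\sigma$, and then deletes every other item outside $T$ in a fixed order. The query is $g_\eta$. The length of the stream is at most $2m(mh+L)=O(n^5(R/\gamma)^8)$. So the acceptance probabilities under $\mu_1$ and $\mu_0$ differ by at least $1-2\delta$.

Fix the combinatorial choices and a successful seed, and let $\eta\to0$. With probability $1-o(1)$, the input lies in the neighborhood given by Lemma 2.7. The answer is then a Borel function, possibly depending on $\eta$, of

$$\zeta\quad\text{and}\quad\sum_{t\in T}\psi_t(\zeta,g_\eta(A_t)).\tag{4}$$

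For fixed $A$, the map from the cube to $\zeta$ converges in $C^1$ to a diffeomorphism that does not depend on $A$. By Lemma 1.4 and dominated convergence, at a cost of $o(1)$ we may treat $\zeta$ as independent of $A$, with a law that does not depend on $\eta$.

Fix $\zeta$. Because the cube is small, $\theta=(\zeta,c,H)$ is generic. Take $T_0$ and $V$ from Lemma 2.9. Choose vectors $\lambda_l$ whose leading forms, of weights $e_l$, are a basis of $V$. Together with the vectors for which $\lambda\psi^\theta$ vanishes identically, they span $\mathbb R^R$. Hence the sum in (4) is a function of $A_{T_0}$ and

$$F_\eta(A)=\Big(\eta^{-e_l}\sum_{t\notin T_0}\lambda_l\,[\psi_t(\zeta,g_\eta(A_t))-\psi_t(\zeta,c)]\Big)_l.$$

By Taylor's theorem, $F_\eta\to M_V$ in $C^1$ on compact sets. By Lemmas 2.9 and 1.4, the law of $(A_{T_0},F_\eta(A))$ converges in total variation to the law of the moment sketch, under both $\mu_0$ and $\mu_1$.

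This sketch has properties 1–3, by Lemmas 2.6–2.9. For property 3, note that distinct monomials have distinct weights in the affine case.

Let $D^*$ be the supremum of the total variation distance over all sketches with those properties. For every $\zeta$, the difference of the acceptance probabilities has limit superior at most $D^*$. Apply the reverse Fatou lemma in $\zeta$, and average over the finitely many seeds and combinatorial choices. We obtain $1-2\delta\le D^*+\gamma/2$, which proves Theorem 2.1. □

## 3. LOWER BOUNDS

Both applications allow randomness and identifiers. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. We use two classical facts about a polynomial $f$ of degree at most $k$ with $|f|\le1$ on $[-1,1]$. First, $|f'|\le k^2$ on that interval (Markov's inequality). Second, $|f(y)|\le\mathrm{Ch}_k(|y|)$ outside it.

### 3.1. Moving one point

The next lemma says that the other points can absorb a change in a typical point. Its proof combines the reweighting idea of [Cohen et al. 2015] with integration by parts in the style of Malliavin calculus.

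**LEMMA 3.1.** *Let $f_i:\mathbb R\to\mathbb R^R$ be finitely many polynomial maps of degree at most $k$, where $k\ge1$. Let the $y_i$ be independent and uniform on $[-1,1]$, and let $0<\tau<1$. For all but $R/\tau$ indices $t$, the following holds.*

*Suppose that $\Lambda\ge1$ and $e\in\mathbb R^R$ satisfy*

$$|\lambda e|\le\Lambda\max_{|y|\le1}|\lambda(f_t(y)-f_t(0))|\quad\text{for all }\lambda.$$

*Then $Z=\sum_{i\ne t}f_i(y_i)$ satisfies $\mathrm{TV}(Z,Z+e)\le(2kR)^{O(1)}\Lambda\sqrt\tau$.*

PROOF. Put $\Sigma_i=\mathbb E[(1-y_i^2)f_i'f_i'^{\top}]$ and $M(a)=\sum_ia_i\Sigma_i$. For $\kappa>0$, maximize $\sum_i a_i$ over weights $a_i\in[0,1]$ subject to

$$a_i\operatorname{tr}\big((M(a)+\kappa I)^{-1}\Sigma_i\big)\le\tau\quad\text{for all }i.$$

Raising one weight cannot violate the constraint of another index. So the constraint is tight whenever $a_i<1$. The left sides sum to at most $R$, so at most $R/\tau$ weights are less than $1$.

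Let $\kappa\to0$ along a convergent subsequence. We obtain weights with $a_i\Sigma_i\preceq\tau M(a)$, all but $R/\tau$ of which equal $1$. Fix $t$ with $a_t=1$.

Drop the terms of $Z$ with $a_i=0$, which can only increase the distance. The remaining derivatives $f_i'$, and the vector $e$, lie in the range of $M(a)$. Work in that range, in coordinates where $M(a)=I$.

Write $\lesssim$ for inequality up to a factor $(2kR)^{O(1)}$. Set $h_i=\sqrt{a_i}\,f_i'$ and $\rho_i=a_i\operatorname{tr}\Sigma_i$. Then $\rho_i\le\tau R$ and $\sum_i\rho_i\le R$.

By Markov's inequality, each coordinate of $h_i$ is at least half its maximum in absolute value on an interval of length $\Omega(k^{-2})$. It follows that $|h_i|,|h_i'|\lesssim\sqrt{\rho_i}$ on $[-1,1]$. In particular, $|e|\lesssim\Lambda\sqrt\tau$.

Let

$$\Gamma=\sum_{i\ne t}(1-y_i^2)\,h_i(y_i)h_i(y_i)^\top.$$

Its mean is $I-\Sigma_t$, so by independence $\mathbb E\|\Gamma-I\|_F^2\lesssim\sum_i\rho_i^2\lesssim\tau$. Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-I\|_F^2$ that equals $1$ below $1/8$ and $0$ above $1/4$. Then $\mathbb E(1-\chi)\lesssim\tau$.

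Define a vector field on the cube of the variables $y_i$, $i\ne t$, by

$$v_i=\sqrt{a_i}\,(1-y_i^2)\,h_i^\top\,\chi\Gamma^{-1}e.$$

It satisfies $\sum_iv_if_i'=\chi e$, and $v_i$ vanishes at $y_i=\pm1$. Its divergence is

$$\Big(\sum_{i\ne t}\sqrt{a_i}\,\big((1-y_i^2)h_i\big)'\Big)^{\!\top}\chi\Gamma^{-1}e\;+\;\sum_{i\ne t}\sqrt{a_i}\,(1-y_i^2)\,h_i^\top\,\partial_i(\chi\Gamma^{-1})\,e.$$

The sum in parentheses has independent terms of mean zero, so its second moment is $\lesssim\sum_i\rho_i\lesssim1$. Since $\|\partial_i\Gamma\|\lesssim\rho_i$, the second sum is $\lesssim\sum_i\rho_i^{3/2}|e|\lesssim|e|$. Therefore $\mathbb E|\operatorname{div}v|\lesssim|e|$.

For smooth $\varphi$ with $|\varphi|\le1$ and $0\le s\le1$, integration by parts gives

$$\big|\mathbb E[\chi\,\partial_e\varphi(Z+se)]\big|=\big|\mathbb E[\varphi(Z+se)\operatorname{div}v]\big|\lesssim|e|.$$

Integrate over $s$ and remove the cutoff $\chi$. This gives $\mathrm{TV}(Z,Z+e)\lesssim|e|+\tau\lesssim\Lambda\sqrt\tau$. □

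### 3.2. Width

The upper bound below is the sketch of [Andoni and Nguyễn 2012], analyzed with Chebyshev polynomials in place of powers. For their use in related geometric problems, see [Chan 2018].

**THEOREM 3.2.** *Fix $d\ge1$. There is $c_d>0$ such that the following holds for all large $N$ and all $N^{-c_d}\le\epsilon\le1$. Consider algorithms as in Definition 1.1 that $(1+\epsilon)$-approximate the width with probability $2/3$ on streams of length at most $N$. The least number of registers of such an algorithm is*

$$\Theta\big((\log N/\sqrt\epsilon)^d\big).$$

*The upper bound is attained by a deterministic anonymous algorithm.*

PROOF. *Upper bound.* Take $k=O(\log N/\sqrt\epsilon)$ with $\mathrm{Ch}_k(1+\epsilon)>\sqrt N$, and store all moments of degree at most $2k$. Suppose $S'$ has the same moments as $S$, and an affine function $\ell$ satisfies $|\ell|\le1$ on $S$. Then

$$\sum_{p\in S'}\mathrm{Ch}_k(\ell(p))^2=\sum_{p\in S}\mathrm{Ch}_k(\ell(p))^2\le N,$$

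so $|\ell|\le1+\epsilon$ on $S'$. Hence $W_u(S')\le(1+\epsilon)W_u(S)$ for every $u$. Output the supremum of $W(S')$ over all multisets $S'$ with the stored moments. It lies between $W(S)$ and $(1+\epsilon)W(S)$.

*Lower bound.* Put $n=\lfloor N^{1/10}\rfloor$. We may assume $R\le(\log N/\sqrt\epsilon)^d$. By the choice of $c_d$, both $R$ and $1/\epsilon$ are then at most an arbitrarily small fixed power of $n$.

Let $Y_0$ consist of the $n$-point multisets in $[-1,1]^d$. Let $Y_1$ consist of those in $[-1,1]^{d-1}\times[-1,8]$ whose last coordinates span an interval of length at least $2+5\epsilon$.

The width algorithm solves this problem for affine queries. Given $g$, let $h_g$ be the distance between the images of the hyperplanes $p_d=0$ and $p_d=1$. The output function simulates the insertion of the points $g(\pm\rho e_a)$, $a<d$, for a large $\rho$.

For $A\in Y_0$ the resulting width is at most $2h_g$. As $\rho\to\infty$, every direction of bounded width approaches a normal of those hyperplanes. So for large $\rho$, every $A\in Y_1$ gives width at least $(2+4\epsilon)h_g$. A $(1+\epsilon)$-approximation separates the two cases.

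Under $\mu_0$, let the points be independent and uniform in $[-1,1]^d$. To obtain $\mu_1$, choose a random index $t$ and redraw the last coordinate of $A_t$ uniformly from $[1+6\epsilon,1+7\epsilon]$. Then condition on $Y_1$. The conditioning changes the law by at most $(1-\epsilon/2)^{n-1}=o(1)$.

Theorem 2.1 with $\delta=1/3$ and $\gamma=1/6$ gives a sketch with distance at least $1/6$. Let $k$ be the largest exponent of $p_d$ in $V$. If $k=0$, the distance is at most $|T_0|/n+o(1)=o(1)$, so $k\ge1$. By property 3, every nonconstant monomial of degree at most $k$ occurs in $V$. Hence

$$\binom{k+d}{d}\le R+1.\tag{5}$$

Condition on $A_{T_0}$ and on the first $d-1$ coordinates of all points. The sketch becomes a sum of polynomial maps of degree at most $k$ in the last coordinates. Apply Lemma 3.1 with $\tau=n^{-1/2}$.

The random index $t$ lies in $T_0$ or is exceptional with probability $o(1)$. Otherwise, condition also on the old and new values of its last coordinate. The shift between the two sketches satisfies the hypothesis of the lemma with

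$$\Lambda=1+\mathrm{Ch}_k(1+7\epsilon)\le2\exp(4k\sqrt\epsilon).$$

Since $k\le R$, we obtain

$$\tfrac16\le o(1)+(2R)^{O(1)}\exp(4k\sqrt\epsilon)\,n^{-1/4}.$$

This forces $\exp(4k\sqrt\epsilon)\ge n^{1/8}$, so $k=\Omega(\log N/\sqrt\epsilon)$. Now (5) gives the bound. □

### 3.3. Minimum spanning trees

A short curve can pass so close to every point of a square that low-degree polynomials are as large on the curve as on the square, up to a factor of two. Points on such a curve can hide many points that lie off it.

**THEOREM 3.3.** *There is $c>0$ such that the following holds for all large $N$. Suppose an algorithm as in Definition 1.1 approximates the length of the planar minimum spanning tree within a factor $N^c$, with probability $2/3$, on streams of length at most $N$. Then it has more than $N^c$ registers.*

PROOF. Suppose $R\le N^c$. Put $n=\lfloor N^{1/10}\rfloor$, $s=\lfloor n^{1/10}\rfloor$ and $K=7R^2$. The curve

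$$\phi(y)=(y,\mathrm{Ch}_K(y)),\qquad|y|\le1,$$

has length at most $2K+2$. It passes within horizontal distance $\pi/K$ of every point of $[-1,1]^2$. Since $\pi R^2/K<1/2$, Markov's inequality shows that every polynomial $f$ of degree at most $R$ satisfies

$$\max_{[-1,1]^2}|f|\le2\max_{|y|\le1}|f(\phi(y))|.\tag{6}$$

Under $\mu_0$, let $A_t=\phi(y_t)+o_t$. Here the $y_t$ are uniform in $[-1,1]$, the offsets $o_t$ are uniform in $[0,1/n]^2$, and all are independent. Joining the points in their order along the curve gives a spanning path of length at most $2K+4$.

Let $q_1,\dots,q_{s^2}$ be a grid of spacing $2/s$ in the square. To obtain $\mu_1$, choose distinct random indices $t_1,\dots,t_{s^2}$ and replace each $A_{t_l}$ by $q_l+o_{t_l}$. These points are at distance at least $1/s$ from one another. A spanning tree must leave the disk of radius $1/(2s)$ around each of them, so its length is at least $s/2$.

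Both distributions have densities. For small $c$, the ratio of the two length bounds exceeds $N^c$, so the algorithm solves the corresponding gap problem for homothety queries. Theorem 2.1 gives a moment sketch with distance at least $1/6$.

Now make the $s^2$ replacements one at a time. At step $l$, condition on the offsets, on $A_{T_0}$ and on $t_1,\dots,t_{l-1}$. Each index that is outside $T_0$ and has not been replaced contributes a polynomial map of degree at most $RK$ in $y_t$. Apply Lemma 3.1 with $\tau=n^{-1/2}$.

The index $t_l$ lies in $T_0$ or is exceptional with probability at most $(2R)^{O(1)}n^{-1/2}$. Otherwise, (6) shows that the replacement is a shift with $\Lambda=3$. Summing over the steps, the distance between the two laws of the sketch is at most

$$s^2(2R)^{O(1)}n^{-1/4}\le(2R)^{O(1)}n^{-1/20}.$$

For small $c$ this is $o(1)$, a contradiction. □

The same bound holds for the lengths of the shortest tour and the Steiner tree, since each is within a factor of two of the spanning tree.
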